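# Return periods of floods and droughts under long memory: extreme values of supCBI streamflow models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superpositions of continuous-state branching processes with immigration (supCBI processes) are used to model river discharge with long memory. Design problems for these models are posed in terms of the stationary density $p$, but the frequency of floods and droughts depends on the whole path. We determine these frequencies when the jump measure has a finite first moment, the branching ratio $b$ is less than 1, and the mean recession time $R$ is finite. Floods above a high level $x$ occur at the asymptotic rate $(1-b)xp(x)/R$, with no further assumption on the jumps. The waiting time is asymptotically exponential with this rate if the autocorrelation satisfies $r(t)\log t\to0$. If the tail function of the jump measure is regularly varying at the origin with index $-\alpha\in(-1,0)$, droughts below a low level $x$ occur at the rate $(1-\alpha)xp(x)/R$. The exponential law with that rate holds if and only if $r(t)\log t\to0$. For tempered stable jumps with $0<\alpha<1$, the flood law has a phase transition. It holds for every memory if $b\le\alpha$, and exactly when $r(t)\log\log t\to0$ if $b>\alpha$. Finally, we find the limiting worst-case flood probability when $R$ is the only known feature of the memory.

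## 1. Introduction

### 1.1 Background

Superposing processes with many reversion speeds is a standard way to generate long memory. The basic example is the superposition of Ornstein–Uhlenbeck (supOU) processes of Barndorff-Nielsen (2001). Yoshioka (2022) added self-exciting jumps and obtained the supCBI process. Yoshioka et al. (2026) used it to design distributionally robust water diversion for low and high flows.

Their objective involves only the stationary density, and this density depends on the distribution of reversion speeds through one number. The memory enters only when they simulate the yearly maximum of the diverted discharge. This leaves a basic question open. How often do floods and droughts occur in the model, and when does long memory change the answer?

For stationary Gaussian processes, the answer is classical. Exceedances become Poisson under local regularity and Berman's condition $r(t)\log t\to0$, and other limits can appear without it (Berman, 1964; Mittal and Ylvisaker, 1975; Leadbetter et al., 1983).

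For supOU and mixed moving average processes, limit laws of maxima are known for regularly varying jumps (Fasen, 2005; Fasen and Klüppelberg, 2007) and for convolution equivalent jumps (Fasen, 2009). In those classes, one large jump causes each extreme and Berman's condition is not required. Grahovac and Kevei (2024) studied marginal tails and almost sure growth of supOU processes, including bounded jumps. These studies do not treat self-excitation or low flows. Hitting times of a single CBI process were analyzed by Duhalde et al. (2014).

The result closest in form to ours is that of Borovkov and Last (2008). They proved Rice's formula for one-dimensional piecewise-deterministic Markov processes with finite jump intensity. Under drift conditions, they also proved an exponential law whose rate is the crossing rate times an escape probability. Their proof uses regeneration at a fixed level, which is not available for a superposition.

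### 1.2 Objective and contribution

We answer the question above for supCBI processes under **Assumption 1** below.

- **Theorem 1** gives the flood rate and, under Berman's condition, the exponential law. The jumps may be heavy-tailed, light-tailed, bounded, or irregular.
- **Theorem 2** gives the drought rate for regularly varying small jumps. For droughts, Berman's condition is also necessary for the exponential law.
- **Theorem 3** gives the exact memory condition for floods with tempered stable jumps.
- **Theorem 4** identifies the limiting worst case for floods when the memory is ambiguous.

To our knowledge, these are the first limit laws for the extremes of self-exciting superpositions. The removal of tail regularity and the drought law also appear to be new for supOU processes.

The main observation is that, at a level crossing, the reversion speeds remain independent of the sizes of the components. A fraction $v$ of the components then carries at most about a fraction $v$ of the relative entropy of the crossing. A crossing that occurs once in time $T$ has entropy $O(\log T)$, and this produces Berman's condition.

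Three tools are borrowed. The entropy inequality is used as in Csiszár (1984), the time change is of Lamperti type (Caballero et al., 2013), and the comparison of return and hitting times follows Hirata et al. (1999).

**Section 2** presents the model, **Section 3** states the theorems, and **Section 4** applies them to two fitted river models. **Section 5** concludes. The **Appendices** contain all proofs.

## 2. Mathematical model

### 2.1 supCBI process

The following assumption is always in force.

***Assumption 1*** *$A>0$ and $B\ge0$. The measure $\nu\neq0$ on $(0,\infty)$ satisfies $m=\int z\,\nu(\mathrm dz)<\infty$ and $b=Bm<1$. The probability measure $\pi$ on $(0,\infty)$ satisfies $R=\int\rho^{-1}\pi(\mathrm d\rho)<\infty$.*

Write $\bar\nu(z)=\nu((z,\infty))$ and $\phi(q)=\int(1-e^{-qz})\nu(\mathrm dz)$, and let $\hat\pi(\mathrm d\rho)=\pi(\mathrm d\rho)/(R\rho)$. Let $Z$ be the branching process with generator
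$$y\Big\{-f'(y)+B\int\big(f(y+z)-f(y)\big)\nu(\mathrm dz)\Big\}.$$
Take Poisson points $(s_i,\rho_i,z_i)$ with intensity $A\,\mathrm ds\,\pi(\mathrm d\rho)\nu(\mathrm dz)$, where $s\in\mathbb R$, and independent copies $Z_i$ of $Z$ started at $z_i$. The discharge above its minimum is the stationary process
$$X_t=\sum_{s_i\le t}Y_i(t),\qquad Y_i(t)=Z_i(\rho_i(t-s_i)).\tag{1}$$
For finitely supported $\pi$, this is the cluster construction (Li, 2011) of the sum of CBI processes used by Yoshioka et al. (2026). For $B=0$, it is the supOU process.

We call $Y_i$ a *cluster* with *speed* $\rho_i$. After its birth, $e^{\rho_it}Y_i(t)$ is nondecreasing and $e^{(1-b)\rho_it}Y_i(t)$ is a martingale. Summing over clusters gives
$$X_t=X_0+S_t+J_t-\Lambda_t,\qquad \Lambda_t=\int_0^tV_s\,\mathrm ds,\qquad V_s=\sum_{s_i\le s}\rho_iY_i(s).\tag{2}$$
Here, the immigration $S$ is a subordinator with Lévy measure $A\nu$, and $J$ is the sum of the branching jumps. Every term has a finite mean, so $X$ has finite variation and no negative jumps.

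We measure the memory by
$$r(t)=\int e^{-(1-b)\rho t}\hat\pi(\mathrm d\rho)\qquad\text{and}\qquad \varepsilon(t)=\hat\pi((0,1/t]).$$
The function $r$ is the autocorrelation when the variance is finite, and we keep this name in general. The two functions are related by
$$\varepsilon(t)\le e\,r(t),\qquad r(t)\le\varepsilon(\sqrt t)+e^{-(1-b)\sqrt t}.\tag{3}$$

### 2.2 Stationary law

Let $k=0$ on $(-\infty,0]$, and for $y>0$ set
$$k(y)=A\sum_{j\ge1}B^{j-1}\bar\nu^{*j}(y),\qquad n(\mathrm dy)=R\,\frac{k(y)}y\,\mathrm dy .$$
Let $U$ be the driftless subordinator with Lévy measure $n$, and put $\mu_s(x)=\mathbb E[k(x-U_s)]$ for $s>0$.

***Proposition 1*** *The pairs $(Y_i(0),\rho_i)$ form a Poisson process with intensity $n\otimes\hat\pi$. The variable $U_s$ has density $sR\mu_s(x)/x$. Each $\mu_s$ is bounded and Hölder continuous on $\mathbb R$, is positive on $(0,\infty)$, and tends to zero at $0$ and $\infty$.*

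Thus, $X_0$ has the law of $U_1$. We denote its distribution function, tail, and density by $F$, $\bar F$, and $p$, and write
$$\mu(x)=\mu_1(x)=xp(x)/R .$$
All of these depend on $\pi$ only through $R$.

### 2.3 Level crossings

The next definition describes the process seen from a downcrossing of the level $x$.

***Definition 1*** *Under $\mathbb Q_x$, the clusters at time 0 are generated in two steps. First, draw a configuration $\omega$ from the Poisson law of Proposition 1 weighted by $k(x-|\omega|)/\mu(x)$, where $|\omega|$ is its total size. Second, add a tagged cluster of size $y_*=x-|\omega|$ with an independent speed drawn from $\pi$. After time 0, branching and immigration proceed as before.*

The weight involves only sizes. Given the sizes, the untagged speeds are therefore still independent with law $\hat\pi$.

Set $M_T=\sup_{[0,T]}X$ and $I_T=\inf_{[0,T]}X$, and define
$$O_t^+=\{X_s<x\text{ for }0<s\le t\},\qquad O_t^-=\{X_s\ne x\text{ for }0<s\le t\}.$$

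***Proposition 2*** *For almost every $x>0$ and all $T>0$,*
$$\mathbb P(M_T>x)=\bar F(x)+\mu(x)\int_0^T\mathbb Q_x(O_t^+)\,\mathrm dt,\tag{4}$$
$$0\le\mathbb P(I_T<x)-\mu(x)\int_0^T\mathbb Q_x(O_t^-)\,\mathrm dt\le F(x).\tag{5}$$

We call such levels $x$ *regular*.

## 3. Return-period problem

### 3.1 High flows

Define the flood rate
$$\lambda_+(x)=(1-b)\frac{xp(x)}R=|r'(0+)|\,xp(x).$$
The exponential law for floods is the statement
$$\lim_{x\to\infty}\mathbb P\big(M_{s/\lambda_+(x)}\le x\big)=e^{-s}\quad\text{for all }s>0.\tag{E+}$$
By monotonicity in $s$, it is equivalent to $\mathbb P(M_T\le x)-e^{-T\lambda_+(x)}\to0$ uniformly in $T$. In this sense, $1/\lambda_+(x)$ is the return period.

Let $W$ be independent of $X_0$ with law $(1-b)\sum_{j\ge0}B^j\bar\nu^{*j}$, where $\bar\nu^{*0}$ is the unit mass at 0.

***Theorem 1*** *Under Assumption 1 alone:*

*(a) For all $x,T>0$, we have $\mathbb P(M_T>x)\le\mathbb P(X_0+W>x)+T\lambda_+(x)$.*

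*(b) For each $T>0$, we have $\mathbb P(M_T>x)-\bar F(x)\sim T\lambda_+(x)$ as $x\to\infty$.*

*(c) If in addition $r(t)\log t\to0$ as $t\to\infty$, then (E+) holds.*

### 3.2 Low flows

***Assumption 2*** *$\bar\nu$ is regularly varying at 0 with index $-\alpha$, where $0<\alpha<1$.*

Define the drought rate $\lambda_-(x)=(1-\alpha)xp(x)/R$. The exponential law for droughts is
$$\lim_{x\downarrow0}\mathbb P\big(I_{s/\lambda_-(x)}\ge x\big)=e^{-s}\quad\text{for all }s>0.\tag{E−}$$

***Theorem 2*** *Under Assumptions 1 and 2:*

*(a) For each $T>0$, we have $\mathbb P(I_T<x)\sim T\lambda_-(x)$ as $x\downarrow0$.*

*(b) (E−) holds if and only if $r(t)\log t\to0$.*

***Remark 1*** The factors $1-b$ and $1-\alpha$ are the limiting probabilities that a downcrossing is the last one of its episode. At high levels, self-excitation causes the repeated crossings. At low levels, small immigration jumps cause them.

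### 3.3 The memory threshold for floods

Floods can tolerate much longer memory than droughts. For the jump measure used in the applications, the threshold is as follows.

***Theorem 3*** *Let $\nu(\mathrm dz)=z^{-1-\alpha}e^{-\beta z}\mathrm dz$ with $0<\alpha<1$ and $\beta>0$.*

*(a) If $b\le\alpha$, then (E+) holds for every $\pi$ allowed by Assumption 1. If $b<\alpha$, then*
$$\lambda_+(x)\sim C_0x^{-1-\alpha}e^{-\beta x},\qquad C_0=\frac{(1-b)A\,\mathbb E[e^{\beta X_0}]}{\beta(1-b/\alpha)^2}.\tag{6}$$

*(b) If $\alpha<b<1$, then (E+) holds if and only if $r(t)\log\log t\to0$.*

### 3.4 Distributionally robust case

Fix $A,B,\nu$, and $R$. Let $\Pi_R$ be the set of all probability measures $\pi$ with $\int\rho^{-1}\pi(\mathrm d\rho)=R$. These models share the same stationary density, and their autocorrelations may decay arbitrarily slowly.

***Theorem 4*** *Under Assumption 1,*
$$\lim_{x\to\infty}\ \sup_{T>0}\ \Big|\sup_{\pi\in\Pi_R}\mathbb P^\pi(M_T>x)-\big(1-e^{-T\lambda_+(x)}\big)\Big|=0 .$$

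By **Theorem 1(c)**, every model satisfying Berman's condition attains this worst case in the limit. This includes the Markov model $\pi=\delta_{1/R}$.

## 4. Applications

Yoshioka et al. (2026) fitted tempered stable jumps and a Gamma measure $\pi$ at two sites on the Hii River. **Table 1** is computed from their parameter values. At both sites, $b<\alpha$ and $r$ decays as a power, so (E+) and (E−) hold.

**Table 1.** Constants of the fitted models.

| | $\alpha$ | $b$ | $R$ (hours) | $R/(1-b)$ (hours) | $R/(1-\alpha)$ (hours) |
|---|---|---|---|---|---|
| Case 1 | 0.852 | 0.40 | 17.8 | 29.6 | 120 |
| Case 2 | 0.803 | 0.40 | 11.7 | 19.5 | 59.5 |

### 4.1 Case 1: Low flow

The return period of a low level $x$ is asymptotically about $120/(xp(x))$ hours. Counting every downcrossing as a new drought would overstate the limiting frequency by a factor of about 6.8.

### 4.2 Case 2: High flow

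The return period of a high level $x$ is asymptotically about $19.5/(xp(x))$ hours. By (6), the variable
$$\beta M_T-\log(C_0T)+(1+\alpha)\log(\beta^{-1}\log T)$$
converges to the standard Gumbel law.

Suppose that the diverted discharge $d(x)$ is nondecreasing in $x$. Then **Theorem 1(a)** bounds the probability that its yearly maximum exceeds $d(x)$. This bound holds at every level and for every $\pi\in\Pi_R$.

## 5. Conclusion

Under the memory conditions above, the stationary density and the constants $R$, $b$, and $\alpha$ determine the limiting return periods of a supCBI process. Memory that decays as a power never changes them. For tempered stable jumps, the formulas break down at the scale $1/\log t$ for droughts, and at the scale $1/\log\log t$ or never for floods.

Several questions remain. We have not obtained convergence rates. For general jump measures, our condition for floods is only sufficient. The worst case over $\Pi_R$ for droughts is also open.

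## Appendices

Below, $c$ and $C$ denote positive constants that do not depend on $x$. We use two facts about a driftless subordinator $G$. First, $G_t/t\to0$ almost surely as $t\downarrow0$ (Bertoin, 1996). Second, the ballot theorem (Takács, 1967) states that
$$\mathbb P(G_t>dt\text{ for some }t>0)=\mathbb E[G_1]/d\qquad\text{for }d>\mathbb E[G_1].\tag{7}$$
We refer to Bingham et al. (1987) for regular variation, and to Last and Penrose (2018) for the Mecke formula and the Harris inequality.

We also use a time change, valid under $\mathbb P$ and under $\mathbb Q_x$. The clock $\Lambda$ is continuous and strictly increasing. It is unbounded because the total outflow of a cluster is at least its size at birth. The jump measure of $J$ has compensator $B\nu(\mathrm dz)\,\mathrm d\Lambda_t$. In the clock $\Lambda$, it is therefore a Poisson measure relative to the time-changed filtration (Jacod and Shiryaev, 2003, Theorem II.4.8). Hence
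$$X_t=X_0+S_t+L(\Lambda_t),\tag{8}$$
where $L_u+u$ is a driftless subordinator with Lévy measure $B\nu$.

Put $W_t=\sup_{u\ge\Lambda_t}L_u-L(\Lambda_t)$. At each finite stopping time, this variable is independent of the past. By the Pollaczek–Khinchine formula, it has the law of $W$. The representation (8) also applies to the clusters with speeds in any set of positive $\pi$-measure.

### Appendix A: Proofs of the propositions

***Proof of Proposition 1***

By the mapping theorem, the pairs form a Poisson process with intensity $n'\otimes\hat\pi$, where
$$n'(\mathrm dy)=AR\int\nu(\mathrm dz)\int_0^\infty\mathbb P_z(Z_u\in\mathrm dy)\,\mathrm du.$$
Dynkin's formula gives $1-e^{-qz}=(q-B\phi(q))\int_0^\infty\mathbb E_z[Z_ue^{-qZ_u}]\mathrm du$. Therefore,
$$\int ye^{-qy}n'(\mathrm dy)=\frac{AR\phi(q)}{q-B\phi(q)}.$$
The Laplace transform of $\bar\nu$ is $\phi(q)/q$, so the right-hand side is that of $Rk$. Thus, $n'=n$.

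The Mecke formula gives $x\,\mathbb P(U_s\in\mathrm dx)=sR\mu_s(x)\mathrm dx$. Choose $y_0$ with $\bar\nu(y_0)>0$. Then $n(\mathrm dy)\ge AR\bar\nu(y_0)\mathrm dy/y$ on $(0,y_0)$. Consequently, $U_s$ has no atom at 0 and charges every open interval of $(0,\infty)$. This proves the density formula and the positivity.

The same lower bound shows that the characteristic function of $U_s$ is $O(|\xi|^{-sAR\bar\nu(y_0)})$. If $\nu$ is infinite, choose $y_0$ so that $sAR\bar\nu(y_0)>2$. Then $U_s$ has a bounded density, and $k$ is integrable. If $\nu$ is finite, then $k$ is bounded and its Fourier transform is $O(1/|\xi|)$.

In both cases, $\mu_s$ is a convolution of a bounded function and an integrable function, so it is continuous. Its Fourier transform is $O(|\xi|^{-1-c})$, so it is bounded and Hölder continuous. It is integrable and vanishes on $(-\infty,0]$, which gives the two limits. □

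***Proof of Proposition 2***

Since $\rho y\,n(\mathrm dy)\hat\pi(\mathrm d\rho)=k(y)\mathrm dy\,\pi(\mathrm d\rho)$, the Mecke formula yields
$$\mathbb E[V_0\Psi]=\int_0^\infty\mu(x)\,\mathbb Q_x[\Psi]\,\mathrm dx\tag{9}$$
for every nonnegative functional $\Psi$ of $(X_t)_{t\ge0}$.

For every Lebesgue measurable set $E$ of times,
$$\int\#\{t\in E:X_t=x\}\,\mathrm dx=\int_EV_t\,\mathrm dt.\tag{10}$$
To see this, replace each jump by an inserted segment of slope 1. The resulting path is absolutely continuous, and the area formula applies (see also Bertoin and Yor, 2014).

At almost every time, $X$ has derivative $-V_t<0$. By (10) and Fubini's theorem, for almost every $x$ the visits to $x$ are almost surely locally finite, and each is a strict downcrossing.

Let $H$ be the event that $X$ visits $x$ during $[0,T]$. Apply (10) to those $t\le T$ for which $X_t$ lies in a given Borel set and $X\ne X_t$ on $(t,T]$. This counts last visits. Stationarity and (9) give, for almost every $x$,
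$$\mathbb P(H)=\mu(x)\int_0^T\mathbb Q_x(O_t^-)\,\mathrm dt.$$
There are no negative jumps, so $H\subset\{I_T<x\}\subset H\cup\{X_0<x\}$ almost surely. This proves (5).

Requiring $X<X_t$ on $(t,T]$ instead counts the event $\{X_T\le x<M_T\}$. Its probability is $\mathbb P(M_T>x)-\bar F(x)$, which proves (4). One null set of levels serves for all rational $T$, and then for all $T$ by monotonicity. □

### Appendix B: Three lemmas

We treat two regimes together.

- In the *flood regime*, $x\to\infty$, $O_t=O_t^+$, and $\gamma=1-b$. We call $X_t$ *ordinary* if $X_t<x$.
- In the *drought regime*, Assumption 2 holds, $x\downarrow0$, $O_t=O_t^-$, and $\gamma=1-\alpha$. We call $X_t$ *ordinary* if $X_t>x$.

Throughout this appendix, $T=1/\mu(x)\to\infty$. Given thresholds $\rho_x\to0$, a cluster is *slow* if its speed is at most $\rho_x$, and *fast* otherwise. Accordingly, $X=X^{\rm sl}+X^{\rm fa}$. For $0\le v\le1/2$, define
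$$\Delta(v,x)=\mathbb E\Big[\Big(1-\frac{\mu_{1-v}(x-U_v)}{\mu(x)}\Big)_+\Big].$$

***Lemma B.1*** *The function $\Delta$ is nondecreasing in $v$, and*
$$\Delta(v,x)^2\le2v\log\big(\|\mu_{1/2}\|_\infty/\mu(x)\big).\tag{11}$$
*The total variation distance between the laws of $(X^{\rm sl}_t)_{t\ge0}$ under $\mathbb Q_x$ and $\mathbb P$ is at most $\Delta(\varepsilon(1/\rho_x),x)+\pi((0,\rho_x])$.*

***Proof of Lemma B.1***

Weight the law of $(U_s)_{s\le1}$ by $k(x-U_1)/\mu(x)$. On $\sigma(U_s:s\le v)$, the resulting density is $\mu_{1-v}(x-U_v)/\mu(x)$. Thus, $\Delta(v,x)$ is the total variation distance on this $\sigma$-field, and it is nondecreasing in $v$.

For $v>0$, take $N=\lfloor1/(2v)\rfloor\ge1/(4v)$ consecutive increments of $U$ of length $v$. They are independent under the original law and identically distributed under both laws. Their joint density is at most $\|\mu_{1/2}\|_\infty/\mu(x)$, because $\|\mu_s\|_\infty$ is nonincreasing in $s$.

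Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Each increment therefore has relative entropy at most $4v\log(\|\mu_{1/2}\|_\infty/\mu(x))$. Pinsker's inequality gives (11).

For the last claim, put $v=\varepsilon(1/\rho_x)$. Under $\mathbb P$, the slow and fast totals at time 0 are independent, with the laws of $U_v$ and $U_{1-v}$. The two laws of the slow part of $\omega$ are thus at distance $\Delta(v,x)$. The tagged cluster is slow with probability $\pi((0,\rho_x])$, and the subsequent dynamics agree. □

***Lemma B.2*** *In either regime:*

*(a) For every $t>0$ and every choice of $\rho_x\to0$, we have $\mathbb Q_x(O_t\mid X^{\rm sl})\to\gamma$ in probability.*

*(b) There is $\delta\in(0,1)$ such that*
$$\lim_{t\to\infty}\limsup_x\ \mathbb Q_x\big(X_u\text{ is not ordinary for some }u\in[t,T^\delta]\big)=0 .$$

***Proof of Lemma B.2 in the flood regime***

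*Part (a).* Applying (8) to the slow and fast parts gives
$$X_s-x=L^{\rm fa}(\Lambda_s^{\rm fa})+S_s+L^{\rm sl}(\Lambda_s^{\rm sl}).$$
The last term is zero if there are no slow clusters.

The expected initial mass with speed below $\rho_0$ is at most $x(\pi+\hat\pi)((0,\rho_0))$. Taking $\rho_0$ small, with probability as close to 1 as we wish, at least half the mass has speed at least $\rho_0$. On this event, for large $x$,
$$\Lambda_s^{\rm fa}\ge\tfrac x2(1-e^{-\rho_0s})\ge cxs\qquad(s\le t).$$
Moreover, $\Lambda_s^{\rm sl}\le\rho_xsM_t$ and $M_t\le x+S_t+W_0$. By (7), the variables $\sup_sS_s/s$ and $\sup_u|L^{\rm sl}_u|/u$ are tight. It follows that, in probability,
$$\sup_{0<s\le t}\frac{|X_s-x-L^{\rm fa}(\Lambda_s^{\rm fa})|}{\Lambda_s^{\rm fa}}\to0\qquad\text{and}\qquad\Lambda_t^{\rm fa}\to\infty.$$

Let $\zeta=\sup_{u>0}L_u^{\rm fa}/u$. By (7), $\zeta<0$ with probability $1-b$ and $\zeta>0$ with probability $b$. Hence $O_t$ and $\{\zeta<0\}$ differ by an event of vanishing probability. Given the initial clusters, the slow and fast parts are independent and $L^{\rm fa}$ has a fixed law. Thus, $\zeta$ is independent of $X^{\rm sl}$, and (a) follows.

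*Part (b).* We first show that, for large $y$,
$$\mathbb P(M_1>2y)\le C\bar F(y),\qquad\bar F(y)^{10}\le\bar F(2y),\qquad\bar F(y)^2\le\mu(y).\tag{12}$$
By (4), $\mathbb P(M_1>u)\le\bar F(u)+up(u)/R$ for almost every $u$. Integrating over $[y,2y]$ gives the first inequality.

For the second, fix $a>0$ with $n((a,\infty))>0$. Split $U=U'+U''$, where $U'$ collects the jumps larger than $a$. Then
$$\bar F(y)^3\le\mathbb P(U_3>3y)\le\mathbb P(U_3'>2y)+\mathbb P(U_3''>y).$$
Tripling a finite Poisson intensity has a square-integrable likelihood ratio. By Cauchy–Schwarz, the first term is at most $C\bar F(2y)^{1/2}$. Chernoff's bound with parameter $a^{-1}\log y$ bounds the second term by $\exp(-a^{-1}y\log y+Cy)$.

On the other hand, requiring $\lceil2y/a\rceil$ jumps of $U'$ by time 1 shows that
$$\bar F(2y)\ge\exp\big(-(2+o(1))a^{-1}y\log y\big).$$
Hence $\bar F(y)^3\le2\bar F(2y)^{1/3}$ for large $y$, and the second inequality follows.

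The third inequality depends on $\pi$ only through $R$, so we may take $\pi=\delta_{1/R}$. Clusters born after time 0 are independent of $X_0$, and their sum is dominated by the stationary process. By (4) and Markov's inequality for the older clusters,
$$t\mu(y)\ge\mathbb P(X_0>y,\ X_t\le y)\ge\bar F(y)F(y/2)-2y^{-1}e^{-(1-b)t/R}\,\mathbb E[X_0].$$
Taking $t=\bar F(y)^{-1/2}$ proves the inequality at large regular levels. Continuity extends it to all large $y$.

Now (12) gives $\mathbb P(M_1>x/4)\le C\bar F(x/8)\le CT^{-1/2000}$. With $\delta=1/4000$, a union bound yields $\mathbb P(M_{T^\delta}>x/4)\to0$. This also controls the clusters born after time 0 under $\mathbb Q_x$.

The total size of the initial clusters is a nonnegative supermartingale. Its mean at time $t$ is at most $x\int e^{-(1-b)\rho t}(\pi+\hat\pi)(\mathrm d\rho)$. The probability that it reaches $x/2$ after time $t$ therefore tends to zero as $t\to\infty$, uniformly in $x$. This proves (b). □

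***Proof of Lemma B.2 in the drought regime***

By regular variation, we can choose $h=h(x)\to0$ with $Ah\bar\nu(h)\sim x/R$. Set
$$t_x=Rh/x\sim1/(A\bar\nu(h))\to0.$$
These are the space and time scales of a drought.

*Step 1: the initial recession is deterministic.* One of $j$ numbers with sum $y$ is at least $y/j$. Thus, $\bar\nu^{*j}(y)\le jm^{j-1}\bar\nu(y/j)$, and Potter's bound gives $k\le C\bar\nu$ near 0. Also,
$$xp(x)/R=\mu(x)\ge A\bar\nu(x)F(x).\tag{13}$$
Hence $xF'(x)/F(x)\to\infty$, so $F((1-\kappa)x)/F(x)\to0$ for every $\kappa\in(0,1)$.

The tagged size has density $k(y)p(x-y)/\mu(x)$. Therefore,
$$\mathbb Q_x(y_*>\kappa x)\le\frac{C\bar\nu(\kappa x)F((1-\kappa)x)}{\bar\nu(x)F(x)}\to0 .$$
By the Mecke formula, the expected number of other clusters larger than $\kappa x$ is
$$\int_{\kappa x}^x\frac{\mu(x-y)}{\mu(x)}\,n(\mathrm dy)\le\kappa^{-1}\mathbb Q_x(y_*>\kappa x).$$
So the initial sizes $y_i$ satisfy $\max_iy_i/x\to0$ in probability.

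Put $\Lambda_t^0=\sum_iy_i(1-e^{-\rho_it})$. We apply the weak law for weighted averages to the untagged speeds, whose mean is $1/R$. Since $(1-e^{-\rho t})/t\uparrow\rho$ as $t\downarrow0$, we obtain, for every $K$ and in probability,
$$\frac{V_0}x\to\frac1R,\qquad\sup_{0<t\le Kt_x}\Big|\frac{\Lambda_t^0}{xt}-\frac1R\Big|\to0.\tag{14}$$

*Step 2: the local limit.* By variation of constants, $X_t-x+\Lambda_t^0$ is the sum of all jumps in $(0,t]$, each discounted at the speed of its cluster. If $S'$ is any part of the immigration with speeds at most $\rho_1$, then
$$e^{-\rho_1t}S'_t\le X_t-x+\Lambda_t^0\le S_t+J_t.\tag{15}$$

Let $G$ be a driftless subordinator with Lévy measure $a\nu$. Removing its jumps above $Kh$ and applying (7) gives, for fixed $K,\kappa>0$ and small $x$,
$$\begin{aligned}\mathbb P(G_t>\kappa xt\text{ for some }t\le Kt_x)&\le a\Big(Kt_x\bar\nu(Kh)+\frac1{\kappa x}\int_0^{Kh}\bar\nu(z)\,\mathrm dz\Big)\\&\le CaK^{1-\alpha}(1+\kappa^{-1}).\end{aligned}\tag{16}$$

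Next, write $J_t=G(\Lambda_t)$ with $G_u=L_u+u$. Equations (2) and (15) give $\Lambda_t\le V_0t+S_t+G(\Lambda_t)$. The ratios $S_t/t$ and $G_u/u$ vanish at the origin, $\Lambda$ is continuous, and $V_0\to0$. Hence $\sup_{t\le Kt_x}\Lambda_t/t\to0$ in probability.

There are thus numbers $c_x\to0$ such that, with probability tending to 1, $J_t\le G(c_xt)$ on $[0,Kt_x]$. By (16), $\sup_{t\le Kt_x}J_t/(xt)\to0$ in probability. Applying (16) also to $S$ and using (14) and (15), we get
$$\lim_{\kappa\downarrow0}\limsup_x\ \mathbb Q_x(X_t\ge x\text{ for some }0<t\le\kappa t_x)=0.\tag{17}$$

Now let $S'$ be the immigration with speeds in $(\rho_x,t_x^{-1/2}]$, and put $\xi^x_u=S'_{t_xu}/h-u$. This process is independent of $X^{\rm sl}$. By (16), $S-S'$ is negligible, so (14) and (15) imply
$$\sup_{u\le K}\big|(X_{t_xu}-x)/h-\xi_u^x\big|\to0\quad\text{in probability}.\tag{18}$$
Since $At_x\phi(q/h)\to\Gamma(1-\alpha)q^\alpha$, the process $\xi^x$ converges in the Skorokhod topology to $\xi_u=\sigma_u-u$. Here, $\sigma$ is the stable subordinator with Laplace exponent $\Gamma(1-\alpha)q^\alpha$.

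*Step 3: no late return.* Now fix $\rho_1$ with $a=A\pi((0,\rho_1])>0$, and let $S'$ be all immigration with speed at most $\rho_1$. Put $C_1=e^{2\rho_1}\max(1,2/R)$.

Because $\alpha<1$, we can take $q=c/h$ with $c$ so small that $a\phi(q)\ge2C_1xq$ for small $x$. The maximal inequality for the martingale $\exp(-qS'_t+ta\phi(q))$ gives a constant $c'>0$ with
$$\mathbb P(S'_t\le C_1xt\text{ for some }t\ge t')\le e^{-c't'/t_x}.$$
For $t\le2$, use (15) on the event $V_0\le2x/R$. For $t\in[j,j+1]$ with $j\ge1$, use $X_t\ge e^{-2\rho_1}(S'_j-S'_{j-1})$. We obtain
$$\mathbb Q_x\big(X_t\le x\text{ for some }t\in[Kt_x,T^\delta]\big)\le o(1)+e^{-c'K}+T^\delta e^{-c'/t_x}.\tag{19}$$

To bound $T$, exclude clusters larger than $\kappa h$ and apply Markov's inequality to the rest. For a small fixed $\kappa$, the bound $k\le C\bar\nu$ and Karamata's theorem give
$$\frac1T\ge F(x)\ge e^{-n((\kappa h,\infty))}\Big(1-\frac Rx\int_0^{\kappa h}k(y)\,\mathrm dy\Big)\ge e^{-C/t_x}.\tag{20}$$
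For small $\delta$, the last term of (19) therefore vanishes. This proves (b).

*Step 4: the escape probability.* Fix $0<\kappa<K$. The variable $\xi_\kappa$ has a density and is independent of the later increments. Formula (10), applied to $\xi$, then shows that almost surely one of two cases occurs. Either $\xi$ is bounded away from zero on $[\kappa,K]$, or it has a strict downcrossing of zero in $(\kappa,K)$.

Among paths without negative jumps, having a zero in $[\kappa,K]$ is consequently an almost surely continuous functional at $\xi$. By (18), the event $\{X\ne x\text{ on }[\kappa t_x,Kt_x]\}$ agrees asymptotically with $\{\xi^x\ne0\text{ on }[\kappa,K]\}$. The latter is independent of $X^{\rm sl}$. By (17) and (19), letting $\kappa\downarrow0$ and $K\to\infty$ gives
$$\mathbb Q_x(O_t\mid X^{\rm sl})\to\mathbb P(\xi_u\ne0\text{ for all }u>0).$$

Finally, let $q_0^{1-\alpha}=\Gamma(1-\alpha)$, so that $e^{-q_0\xi_u}$ is a martingale. It equals 1 at a return to zero, so the associated change of measure preserves the return probability. Under the new measure, $\sigma$ is a subordinator with mean $\alpha\Gamma(1-\alpha)q_0^{\alpha-1}=\alpha$, and $\xi$ drifts to $-\infty$. By (7), the return probability is $\alpha$. This proves (a). □

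***Lemma B.3*** *In either regime, the corresponding exponential law holds if*
$$\Delta(\varepsilon(T^\delta),x)\to0\quad\text{for every }\delta>0.\tag{21}$$

***Proof of Lemma B.3***

We first restrict $x$ to regular levels. Let $f_x(s)=\mathbb P(M_{sT}\le x)$ for floods and $f_x(s)=\mathbb P(I_{sT}\ge x)$ for droughts. By **Proposition 2**, uniformly in $s$,
$$f_x(s)=1-\int_0^s\mathbb Q_x(O_{uT})\,\mathrm du+o(1).\tag{22}$$
In particular, $f_x$ is within $o(1)$ of a 1-Lipschitz function.

Take $\delta$ from **Lemma B.2**, and put $t_1=T^\delta$, $\rho_x=T^{-\delta/2}$, and $\eta=T^{-N}$. By Hölder continuity, we can fix $N$ so large that $\mu(y)/\mu(x)\to1$ uniformly for $|y-x|\le2\eta$. Choose regular levels $x_-\in(x-2\eta,x-\eta)$ and $x_+\in(x+\eta,x+2\eta)$.

By **Lemma B.2**, $\mathbb Q_x(O_1\setminus O_{t_1})\to0$, and $X_{t_1}$ is ordinary with probability tending to 1. For fixed $u>0$, up to an event of vanishing $\mathbb Q_x$-probability,
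$$O_{uT}=O_1\cap\{X\text{ is ordinary on }[t_1,uT]\}.\tag{23}$$

Let $D_t$ be the total size of the fast clusters born by time 1, including the initial ones. For $t\ge1$, the process $e^{(1-b)\rho_x(t-1)}D_t$ is a supermartingale.

Under either law, its mean is at most $CT$. For floods under $\mathbb Q_x$, this uses $x\le CT$, which holds because (4) and **Lemma B.2(a)** give $\mu(x)\le C\,\mathbb P(M_1>x)\le C/x$. Hence, under either law,
$$\Pr\Big(\sup_{t\ge t_1}D_t>\eta\Big)\le CT^{N+1}e^{-(1-b)\rho_x(t_1-1)}\to0.\tag{24}$$

The process $X-D$ is $X^{\rm sl}$ plus the fast clusters born after time 1. Those clusters are independent of $(X^{\rm sl},O_1)$ and have the same law under $\mathbb P$ and $\mathbb Q_x$. By **Lemmas B.1** and **B.2(a)** and (21), uniformly over events $E$ determined by $X-D$,
$$\mathbb Q_x(O_1\cap E)=\gamma\,\mathbb P(E)+o(1).\tag{25}$$

For floods, (23)–(25) yield
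$$\gamma\,\mathbb P(M_{uT}\le x_-)-o(1)\le\mathbb Q_x(O_{uT})\le\gamma\,\mathbb P(M_{uT-t_1}\le x_+)+o(1).$$
For droughts, they yield
$$\gamma\,\mathbb P(I_{uT}\ge x_+)-o(1)\le\mathbb Q_x(O_{uT})\le\gamma\,\mathbb P(I_{uT-t_1}\ge x_-)+o(1).$$
The outer probabilities equal $f_{x_\pm}(u)+o(1)$.

Set $d(s)=\limsup_x|f_x(s)-e^{-\gamma s}|$, which is bounded and Lipschitz. We have shown that $\limsup_x|\mathbb Q_x(O_{uT})-\gamma e^{-\gamma u}|\le d(u)$. By (22) and Fatou's lemma, $d(s)\le\int_0^sd(u)\mathrm du$. Gronwall's inequality gives $d=0$.

The probabilities are monotone in the level, and $\mu$ is continuous and positive. The limit therefore extends from regular levels to all levels. □

### Appendix C: Proofs of the theorems

***Proof of Theorem 1***

(a) Consider the anticipated peak
$$\hat X_t=X_t+W_t=X_0+S_t+\sup_{u\ge\Lambda_t}L_u.$$
It dominates $X_t$. Its last term is continuous and nonincreasing, so $\hat X$ rises only at immigration jumps.

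Let $g$ be nondecreasing and $C^1$, with $g(0)=0$ and with $g'$ compactly supported. Then
$$g(M_T)\le g(\hat X_0)+\sum_{0<t\le T}\big\{g(X_{t-}+\Delta S_t+W_t)-g(X_{t-}+W_t)\big\},$$
where $\Delta S_t$ is the jump of $S$ at $t$. At each immigration time, $W_t$ is independent of the past. By the compensation formula, the sum has mean
$$AT\int\nu(\mathrm dz)\,\mathbb E\big[g(X_0+W+z)-g(X_0+W)\big].$$
The convolution of $A\bar\nu$ with the law of $W$ is $(1-b)k$. This mean therefore equals $T\int g'(x)\lambda_+(x)\mathrm dx$. As $g'$ is arbitrary, (a) holds for almost every $x$, and then for every $x$ by right continuity.

(b) At regular levels, this follows from (4), **Lemma B.2(a)**, and dominated convergence. Monotonicity and the continuity of $F$ and $\mu$ extend it to all levels.

(c) With $T=1/\mu(x)$, (3) and (11) give
$$\Delta(\varepsilon(T^\delta),x)^2\le Cr(T^\delta)\log T\to0.$$
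Now apply **Lemma B.3**. □

***Proof of Theorem 2***

By (13), $F(x)=o(\mu(x))$. Part (a) thus follows from (5) and **Lemma B.2(a)**, extended to all levels as above. Sufficiency in (b) follows exactly as in **Theorem 1(c)**.

For necessity, suppose that $r(t)\log t\not\to0$. We show that one very slow cluster can prevent droughts for a long time. Write $T=1/\mu(x)$. By (3), the continuity of $\mu$, and (20), there is a sequence $x\downarrow0$ along which
$$\varepsilon(T^2)\ge c/\log T\ge c't_x.$$

Fix a large $s$ and put $K=s^{2/(1-\alpha)}$. Consider initial clusters with speed at most $T^{-2}$ and size in $(2Kh,4Kh]$. Their intensity is at least $\varepsilon(T^2)AR\bar\nu(4Kh)\log2$. This eventually exceeds $q=c''K^{-\alpha}$, where $c''$ does not depend on $s$.

Since $n$ has no atoms, we can select a subset of intensity exactly $q$. For small $x$, a cluster in this subset stays above $Kh$ throughout $[0,sT]$. Applying the Mecke formula to the event that the subset contains exactly one cluster gives
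$$\mathbb P(I_{sT}\ge x)\ge q\big(e^{-q}-\mathbb P(I_{sT}<x-Kh)\big).\tag{26}$$

Next, since $h=o(x)$,
$$\mu(x)\ge A\int_0^{Kh}\bar\nu(y)p(x-y)\,\mathrm dy\ge\frac{AR\bar\nu(Kh)}x\int_{x-Kh}^x\mu(y)\,\mathrm dy .$$
We have $ARKh\bar\nu(Kh)/x\to K^{1-\alpha}=s^2$. Hence some regular $y\in[x-Kh,x]$ satisfies $\mu(y)\le2s^{-2}\mu(x)$. By (5) at this level, the last probability in (26) is at most $2/s+o(1)$.

The lower limit of $\mathbb P(I_{sT}\ge x)$ along the sequence is thus at least $cs^{-2\alpha/(1-\alpha)}$. For large $s$, this exceeds the value $e^{-(1-\alpha)s}$ required by (E−). □

***Proof of Theorem 3***

For $u\le\beta$, set
$$\chi(u)=\int_0^\infty e^{uy}\bar\nu(y)\,\mathrm dy=\frac{m\beta}{\alpha u}\big(1-(1-u/\beta)^\alpha\big).$$
This increases from $m$ at $u=0$ to $m/\alpha$ at $u=\beta$. If $b\le\alpha$, let $\theta=\beta$. Otherwise, let $\theta\in(0,\beta)$ solve $B\chi(\theta)=1$. The function $\tilde k(y)=e^{\theta y}k(y)$ has Laplace transform
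$$\ell(q)=\frac A{1/\chi(\theta-q)-B},\qquad q>0.$$

We first show that $\tilde k$ is nonincreasing. The function
$$e^{\theta y}\bar\nu(y)=e^{-(\beta-\theta)y}\int_0^\infty(y+z)^{-1-\alpha}e^{-\beta z}\,\mathrm dz$$
is completely monotone, so $\chi(\theta-q)$ is a Stieltjes function of $q$. A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). The denominator of $\ell$ is nonnegative, so it is again a complete Bernstein function. Thus, $\ell$ is Stieltjes and $\tilde k$ is completely monotone.

Karamata's Tauberian theorem and the monotone density theorem now give three cases as $q\downarrow0$ and $y\to\infty$.

- If $b<\alpha$, then $\ell(0)-\ell(q)\sim A(1-b/\alpha)^{-2}(\chi(\beta)-\chi(\beta-q))$, which is of order $q^\alpha$. Hence $\tilde k(y)\sim A\beta^{-1}(1-b/\alpha)^{-2}y^{-1-\alpha}$.
- If $b=\alpha$, then $\ell(q)\sim cq^{-\alpha}$. Hence $\tilde k(y)\sim c'y^{\alpha-1}$.
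- If $b>\alpha$, then $\ell(q)=k_\infty/q+O(1)$ with $k_\infty>0$. Hence $\tilde k\downarrow k_\infty$, and $\tilde k-k_\infty$ is integrable.

Put $g_s(x)=e^{\theta x}\mu_s(x)$ and $\tilde F_s(\mathrm dy)=e^{\theta y}\mathbb P(U_s\in\mathrm dy)$. By **Proposition 1**,
$$g_s=\tilde k*\tilde F_s,\qquad\tilde F_s(\mathrm dy)=sRg_s(y)\,\mathrm dy/y.\tag{27}$$

(a) Let $b\le\alpha$. Then
$$\Theta=\mathbb E[e^{\beta X_0}]=\exp\Big(R\int_0^\infty(1-e^{-\beta y})\tilde k(y)\frac{\mathrm dy}y\Big)$$
is finite, and $\tilde F_s$ has mass $\Theta^s$. Split the convolution in (27) at $x/2$. Dominated convergence on the first part gives
$$g_s(x)=(\Theta^s+o(1))\tilde k(x)+O\Big(\frac1x\int_0^x\tilde k(y)\,\mathrm dy\Big)\sup_{[x/2,x]}g_s.$$
The coefficient of the supremum tends to zero, and $\tilde k(x/2)\le C\tilde k(x)$. Taking running suprema shows that $g_s/\tilde k$ is bounded on $[1,\infty)$. It follows that $g_s\sim\Theta^s\tilde k$, and $s=1$ gives (6).

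For fixed $v$ and $y\ge0$, we now have $\mu_{1-v}(x-y)/\mu(x)\to e^{\beta y}\Theta^{-v}$. Thus, $\limsup_x\Delta(v,x)\le1-\Theta^{-v}$. Since $\Delta$ is nondecreasing in $v$ and $\varepsilon(t)\to0$, condition (21) holds for every $\pi$.

(b) Let $b>\alpha$ and $a=Rk_\infty$. The logarithmic derivative of $\mathbb E[e^{(\theta-q)X_0}]$ in $q$ is $-R\ell(q)=-a/q+O(1)$. This expectation is therefore asymptotic to $Cq^{-a}$.

Let $x\to\infty$ and $s\uparrow1$ in any manner. For each $q>0$,
$$\int e^{-qy/x}\tilde F_s(\mathrm dy)\sim Cx^{as}q^{-a}.$$
The continuity theorem for Laplace transforms gives $\tilde F_s([0,x])\sim Cx^{as}/\Gamma(1+a)$. By (27), uniformly for $s\in[1/2,1]$,
$$0\le g_s(x)-k_\infty\tilde F_s([0,x])\le\big(\tilde k(x/2)-k_\infty\big)\tilde F_s([0,x])+\frac Cx\sup_{[0,x]}g_s.$$
The functions $g_s$ are uniformly bounded on compact sets. Taking running suprema therefore gives $\sup_{[0,x]}g_s\le C+C\tilde F_s([0,x])$. We conclude that
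$$\mu_s(x)\sim C'x^{as}e^{-\theta x}\qquad(x\to\infty,\ s\uparrow1).\tag{28}$$
In particular, $T=1/\mu(x)$ satisfies $\log\log T\sim\log x$.

Suppose that $r(t)\log\log t\to0$, and put $v=\varepsilon(T^\delta)$. Then $v\log x\to0$, and $U_v\to0$ in probability. By (28), $\mu_{1-v}(x-U_v)/\mu(x)\to1$ in probability. This proves (21), and hence (E+).

Conversely, suppose that $r(t)\log\log t\not\to0$. By (3), there is a sequence $x\to\infty$ along which $v=\varepsilon(T^2)$ satisfies $v\log x\ge c$. Take $\rho_x=T^{-2}$. Since $\pi((0,\rho_x])\le R\rho_x$, equation (2) gives
$$\mathbb E\Big[\sup_{[0,T]}X^{\rm sl}\Big]\le v\,\mathbb E[X_0]+\frac{AmR}{(1-b)T}\to0.$$
So the slow part stays below some $\eta_x\to0$ with probability tending to 1.

The fast part is a supCBI process with the same $b$ and with marginal law that of $U_{1-v}$. Its function $\mu$ is $\pi((\rho_x,\infty))\mu_{1-v}$. Apply **Theorem 1(a)** to it at the level $x-\eta_x$. By (28), for $s\le1$,
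$$\limsup\mathbb P(M_{sT}>x)\le(1-b)se^{-ac}$$
along the sequence. For small $s$, this is less than $1-e^{-(1-b)s}$. Hence (E+) fails. □

***Proof of Theorem 4***

Staying at or below $x$ on a time interval is a decreasing event for the Poisson process of clusters. The Harris inequality, stationarity, and **Theorem 1(a)** give, for every integer $j\ge1$,
$$\mathbb P^\pi(M_T\le x)\ge\mathbb P^\pi(M_{T/j}\le x)^j\ge\big(1-\mathbb P(X_0+W>x)-T\lambda_+(x)/j\big)_+^j .$$
The right-hand side is the same for all $\pi\in\Pi_R$. Put $T=s/\lambda_+(x)$, let $x\to\infty$, and then let $j\to\infty$. This yields
$$\liminf_{x\to\infty}\ \inf_{\pi\in\Pi_R}\mathbb P^\pi(M_T\le x)\ge e^{-s}.$$
**Theorem 1(c)** with $\pi=\delta_{1/R}$ gives the matching upper bound. The functions involved are monotone in $s$, so the convergence is uniform in $s>0$. □

## References

Barndorff-Nielsen, O. E. (2001). Superposition of Ornstein–Uhlenbeck type processes. *Theory Probab. Appl.* 45, 175–194.

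Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35, 502–516.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Bertoin, J., Yor, M. (2014). Local times for functions with finite variation: two versions of Stieltjes change-of-variables formula. *Bull. London Math. Soc.* 46, 553–560.

Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Borovkov, K., Last, G. (2008). On level crossings for a general class of piecewise-deterministic Markov processes. *Adv. Appl. Probab.* 40, 815–834.

Caballero, M. E., Pérez Garmendia, J. L., Uribe Bravo, G. (2013). A Lamperti-type representation of continuous-state branching processes with immigration. *Ann. Probab.* 41, 1585–1627.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 768–793.

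Duhalde, X., Foucart, C., Ma, C. (2014). On the hitting times of continuous-state branching processes with immigration. *Stochastic Process. Appl.* 124, 4182–4201.

Fasen, V. (2005). Extremes of regularly varying Lévy-driven mixed moving average processes. *Adv. Appl. Probab.* 37, 993–1014.

Fasen, V. (2009). Extremes of Lévy driven mixed MA processes with convolution equivalent distributions. *Extremes* 12, 265–296.

Fasen, V., Klüppelberg, C. (2007). Extremes of supOU processes. In *Stochastic Analysis and Applications: The Abel Symposium 2005*. Springer.

Grahovac, D., Kevei, P. (2024). Tail behavior and almost sure growth rate of supOU processes. arXiv:2402.08584.

Hirata, M., Saussol, B., Vaienti, S. (1999). Statistics of return times: a general framework and new applications. *Comm. Math. Phys.* 206, 33–55.

Jacod, J., Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

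Last, G., Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Leadbetter, M. R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Li, Z. (2011). *Measure-Valued Branching Markov Processes*. Springer.

Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3, 1–18.

Schilling, R. L., Song, R., Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

Yoshioka, H. (2022). A supCBI process with application to streamflow discharge and a model reduction. arXiv:2206.05923.

Yoshioka, H., Tsujimura, M., Yoshioka, Y., Hashiguchi, A. (2026). Distributionally robust decision-making under ambiguity: case study of water environmental management. arXiv:2606.16565.
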